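# A Complexity Dichotomy for Presburger Built-ins in Limit Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit Datalog is a rule language for declarative data analysis whose recursive predicates keep optimal integer values. Reasoning with stratified limit-linear programs is $\Delta_2^p$-complete in data complexity, and the known conditions for tractability, such as type consistency, are only sufficient. We classify all extensions of type-consistent programs by built-ins definable in Presburger arithmetic. We introduce a decidable property of built-ins, called *quasi-stability*, and prove a dichotomy. If every built-in is quasi-stable, then fact entailment is P-complete in data complexity, with numbers in binary. Otherwise it is $\Delta_2^p$-complete, and coNP-complete for positive programs. Hence, unless P = NP, the quasi-stable built-ins form the greatest tractable extension of this kind. On ordered datasets without numbers, each extension captures either P or $\Delta_2^p$.

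## 1 Introduction

Many data analysis tasks, such as computing distances, schedules and costs, combine recursion with arithmetic. Adding arithmetic to Datalog without restriction makes reasoning undecidable [Dantsin et al., 2001]. The designer of a query engine must therefore decide which numeric operations to allow inside recursion.

*Limit Datalog* [Kaminski et al., 2017] is a framework for studying this decision. Its recursive numeric predicates keep only the best value derived for each tuple of objects. For *limit-linear* programs, fact entailment is coNP-complete in data complexity, and it becomes $\Delta_2^p$-complete with stratified negation [Kaminski et al., 2018]. Both papers identify a tractable fragment of *type-consistent* programs, which has also been combined with existential rules [Berent et al., 2022]. A typical rule of this fragment, over a max predicate $\mathit{val}$, is

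$$\mathit{feeds}(x,y,z)\wedge \mathit{val}(x,m)\wedge \mathit{val}(y,m')\to \mathit{val}(z,m+m'). \tag{1}$$

Type consistency excludes rounding, percentages, and minima of recursively computed values. The semantic condition behind it, *stability*, is also known only to be sufficient for tractability [Kaminski et al., 2017; 2022]. These results do not say which of the excluded operations really are expensive.

In this paper, we answer this question for every operation definable in Presburger arithmetic. For example, suppose that type-consistent programs may additionally use rules like (1) with another head term. Data complexity remains polynomial if we allow all of

$$60\lfloor m/60\rfloor,\qquad \min(2m+m',\,m+2m'),\qquad \max(m,\,m',\,\min(m,m')+1).$$

It becomes as high as for the whole limit-linear language if we allow any one of

$$\lfloor 9m/10\rfloor,\qquad \min(2m,\,m+m'),\qquad 1000\,m+[m'\ge m],$$

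where $[\cdot]$ is 1 if the condition holds and 0 otherwise.

The dividing line is a decidable property that we call *quasi-stability*. Roughly, once an argument has influenced the result, further increases of that argument must be passed on in full, up to a bounded error and with boundedly many exceptions. Type-consistent programs with quasi-stable built-ins have polynomial data complexity. Adding a single Presburger built-in that is not quasi-stable yields $\Delta_2^p$-completeness. It also suffices to capture $\Delta_2^p$ on ordered datasets without numbers, which Kaminski et al. [2022] proved for the full limit-linear language.

The closest algorithms come from interval analysis [Su and Wagner, 2004]. Leroux and Sutre [2007] solve integer constraints with threshold tests and functions that are strictly increasing except at their extreme values. From them, and from Kaminski et al. [2017], we take the idea of detecting and accelerating cycles in a Bellman–Ford iteration. Quasi-stable operations can be flat infinitely often and can require several arguments to rise together, so we accelerate whole groups of variables.

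On the side of lower bounds, constraints with unrestricted minima are at least as hard as parity games [Gawlitza and Seidl, 2008], and rounded division by coefficients from the input is NP-hard [Lagarias, 1985; Bordeaux et al., 2011]. Our reduction follows Kaminski et al. [2018] in counting through truth assignments. The new difficulty is to build the counter from an arbitrary built-in that is not quasi-stable.

All proofs are in the appendix.

## 2 Preliminaries

We recall the language of Kaminski et al. [2018].

**Syntax.** Terms are of object or integer sort. A predicate is either an *object predicate*, or its last position, and no other, is numeric. Numeric predicates are *ordinary*, in which case they are defined by ground facts only, or *limit* predicates of type min or max. A min predicate can be replaced by a max predicate with negated argument, so we consider only max predicates.

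Rule bodies contain positive and negative literals and comparisons. Each object variable of a rule occurs in a positive body literal, and negation is stratified. The expression $\lceil A(\mathbf s,m)\rceil$ abbreviates $A(\mathbf s,m)\wedge\mathsf{not}\,A(\mathbf s,m')\wedge(m'=m+1)$. A numeric variable is *guarded* if it occurs in such an expression or in a positive ordinary literal.

A rule is *type-consistent* if the following hold whenever its object variables and the variables of its ordinary literals are replaced by constants of the program and dataset:

- all numeric terms are linear;
- each numeric variable occurs in exactly one body literal other than comparisons, and is guarded if this literal is negative;
- unguarded variables have positive coefficients in the head and on the greater side of a comparison, and negative coefficients on the smaller side.

For rules that multiply variables, this condition depends on the dataset, and we consider only datasets for which it holds.

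**Semantics.** A fact $A(\mathbf o,k)$ over a max predicate implies $A(\mathbf o,k')$ for all $k'\le k$. A program is evaluated stratum by stratum, taking least models. The *value* of $A(\mathbf o)$ is the supremum, in $\overline{\mathbb Z}=\mathbb Z\cup\{\pm\infty\}$, of all $k$ such that $A(\mathbf o,k)$ is entailed.

**Reasoning.** We study the data complexity of fact entailment, with numbers in binary. Type-consistent rules, and rules with only linear numeric terms, are limit-linear. Entailment for limit-linear programs is in $\Delta_2^p=\mathrm P^{\mathrm{NP}}$, and in coNP for positive programs [Kaminski et al., 2017; 2018]. Plain Datalog is P-hard. With stratified negation, it expresses all polynomial-time queries on *ordered* datasets without numbers, that is, those listing their objects by predicates $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$ [Dantsin et al., 2001].

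**Presburger arithmetic.** A *Presburger set* is a subset of $\mathbb Z^d$ that is first-order definable in $(\mathbb Z,+,\le,0,1)$. A *piece* of modulus $M_0$ is the intersection of a rational polyhedron with a coset of $M_0\mathbb Z^d$. We use the decidability of Presburger arithmetic and two standard consequences of quantifier elimination and semilinearity [Ginsburg and Spanier, 1966].

- **(P1)** A Presburger set is a finite disjoint union of pieces of a common modulus. A Presburger-definable function is affine on each piece of some such partition of its domain.
- **(P2)** If a coordinate is unbounded above on a Presburger set, then the set contains a ray $\{\zeta+t\eta: t\in\mathbb N\}$ with $\eta$ positive in that coordinate.

Vectors are ordered componentwise. We write $e_i$ for the $i$-th unit vector and $\mathbf 1_K$ for the indicator vector of a set $K$.

## 3 Limit Programs with Built-ins

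**Definition 1.** A *built-in* is a Presburger formula $\rho(m_1,\dots,m_k,p,v)$, where $p$ is a tuple of *parameters*. A *$\rho$-rule* has the form

$$\psi\wedge A_1(\mathbf s_1,m_1)\wedge\dots\wedge A_k(\mathbf s_k,m_k)\wedge\rho(m_1,\dots,m_k,p,v)\to A(\mathbf s,v).$$

Here $A$ and all $A_i$ are max predicates, and $\psi$ is a conjunction of object literals, ordinary literals and $\lceil\cdot\rceil$ expressions. It guards $p$ and all of its own numeric variables, and it does not mention $v$ or any $m_i$. For a set $\Gamma$ of built-ins, $\mathrm{TC}(\Gamma)$ is the language of stratified programs in which each rule is type-consistent or is a $\rho$-rule with $\rho\in\Gamma$.

By (P1), a $\rho$-rule abbreviates finitely many rules with linear terms, so the upper bounds of Section 2 apply to $\mathrm{TC}(\Gamma)$. We do not require $\rho$ to be functional or monotone, since the semantics of max predicates makes its effect monotone.

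**Definition 2.** An *operation* is a function $f:\mathbb Z^k\times\mathbb Z^{k'}\to\overline{\mathbb Z}$ that is nondecreasing in its first $k$ arguments and whose *hypograph*, the set of integer tuples $(a,p,v)$ with $v\le f(a;p)$, is a Presburger set. The operation of a built-in $\rho$ is

$$f_\rho(a;p)=\sup\{v:\rho(m,p,v)\text{ for some }m\le a\}.$$

Every operation arises from a built-in, namely its hypograph. Stability requires that the difference between the output of a rule and an input on which it depends never decreases [Kaminski et al., 2017]. The following definition relaxes this idea.

**Definition 3.** Let $f$ be an operation and $C\ge1$ an integer. A *$C$-drop* for argument $i$ and parameters $p$ is a pair $a\le b$ in $\mathbb Z^k$ such that

$$f(a-e_i;p)<f(a;p)\qquad\text{and}\qquad f(b;p)<f(a;p)+(b_i-a_i)-C.$$

Drops $(a^1,b^1),(a^2,b^2),\dots$ for the same $i$ and $p$ form a *chain* if $b^j\le a^{j+1}$ for all $j$. Operation $f$ is *$C$-stable* if it has no chain of $C$ many $C$-drops. It is *quasi-stable* if it is $C$-stable for some $C$. A built-in is quasi-stable if its operation is.

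In a drop, both $f(a;p)$ and $f(b;p)$ are finite. Also, $C$-stability is preserved when $C$ increases.

**Example 4.** The following operations are quasi-stable.

- Capping by a parameter, $\min(x,p)$. Every drop has $a\le p<b$, so no two drops form a chain.
- The latest hourly departure that arrives by minute $x$ after a journey of $p$ minutes, $60\lfloor(x-p)/60\rfloor$. It has no 60-drops.
- The number of registers needed for an expression whose operands need $x$ and $y$ registers, $\max(x,y,\min(x,y)+1)$. Decreasing an argument matters only if it is a largest one, so there are no 1-drops. ◁

**Example 5.** The join $A_1(m)\wedge A_2(m)\to A(m)$ has operation $\min(x,y)$, which is not quasi-stable: each pair $((s,s),(s+C+1,s))$ is a $C$-drop. The same pairs work for $1000\min(x,y)$, for $y+\min(x,y)$, and for $1000y+[x\ge y]$. Note that the register operation unfolds into three rules, one of which is a join. Thus a built-in can be quasi-stable even if one of its rules, taken alone, is not. ◁

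Our main result is as follows.

**Theorem 6.** *Let $\Gamma$ be a set of built-ins.*

1. *If every built-in in $\Gamma$ is quasi-stable, then fact entailment for $\mathrm{TC}(\Gamma)$ is P-complete in data complexity.*
2. *Otherwise, it is $\Delta_2^p$-complete in data complexity, already for programs with two strata, and coNP-complete for positive programs.*

*Moreover, it is decidable whether a given built-in is quasi-stable.*

We prove the theorem by working with systems of inequalities.

**Definition 7.** A *system* $S$ over a finite set of operations is a finite set of *constraints* $y\ge f(z_1,\dots,z_k;p)$. The *head* $y$ and the $z_i$ are variables over $\overline{\mathbb Z}$, and $p$ is a tuple of integers. An operation returns $-\infty$ if some argument is $-\infty$, and is otherwise extended to arguments $+\infty$ by taking suprema.

The *basic operations* are the constants $p$ and $+\infty$, addition, the unary zero function, and the test that maps $(x,y)$ to $y$ if $x\ge0$ and to $-\infty$ otherwise.

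The basic operations are all 2-stable. By monotonicity, every system has a least solution, which we denote by $\mu$.

**Lemma 8.** *(i) Let $\Gamma$ be finite. If least solutions of systems over the basic operations and all $f_\rho$ with $\rho\in\Gamma$ are computable in polynomial time, then entailment for $\mathrm{TC}(\Gamma)$ is in P in data complexity.*

*(ii) For each built-in $\rho$, a fixed positive program in $\mathrm{TC}(\{\rho\})$ takes as its dataset any system over integer constants, addition and $f_\rho$, and gives $V(y)$ the value $\mu_y$ for each variable $y$.*

**Lemma 9.** *For systems $S$ over a fixed finite set of operations, the finite components of $\mu$ have magnitude at most $W=2^{\mathrm{poly}(\|S\|)}$.*

## 4 Quasi-Stable Built-ins Are Tractable

Fix a finite set of $C$-stable operations. We first remove infinite values from consideration.

**Lemma 10.** *To compute least solutions in polynomial time, it suffices to solve the following problem in polynomial time for every finite set of $C$-stable operations. The input is a system $S$ with $n$ variables, a number $W$ in binary, and an integer vector $x\in[-W,W]^n$. The output is the least solution $\nu\ge x$, or a variable $y$ with $\nu_y>W$.*

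Our algorithm for this problem handles only integer vectors below $\nu$, and stops as soon as a component exceeds $W$. We develop it in three steps.

*Step 1.* From observed applications of constraints, we conjecture inequalities of the form $y\ge z+w$. A failed conjecture exhibits a drop, so failures are rare.

*Step 2.* Cycles of conjectured inequalities tie variables into *clusters* that move together. A single cluster can be solved by acceleration (Lemma 12).

*Step 3.* If solving the clusters separately does not converge quickly, then we find a cycle that merges clusters (Lemmas 13 and 14). The slack of this cycle is independent of the slack in the merged clusters, which prevents an exponential accumulation of errors.

For a constraint $g$ of the form $y\ge f(\mathbf z;p)$ and a vector $u$, let $u(\mathbf z)$ be the tuple of argument values, and let $g(u)=f(u(\mathbf z);p)$. We call $g$ *active* at $u$ if $g(u)>u_y$. In that case, the *step* $(g,u)$ increases $u_y$ by one. Steps preserve the inequality $u\le\nu$.

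**Definition 11.** Let $g$ be as above, and let $f(a-e_i;p)<v\le f(a;p)$ for an integer $v$. For any integer $w\le v-a_i-C$, this gives an *edge* $z_i\to y$ with *weight* $w$ and *anchor* $a$. The edge is *satisfied* at $u$ if $u_y\ge u_{z_i}+w$.

We compare an anchor with a vector $u$ by comparing it with $u(\mathbf z)$. By Definition 3,

$$\text{if } a\le u(\mathbf z),\text{ then } g(u)\ge u_{z_i}+w \text{ or } (a,u(\mathbf z))\text{ is a $C$-drop}. \tag{2}$$

Thus we can either repair an unsatisfied edge using its constraint, or find a drop. The computation is divided into *epochs*. When a drop is found at a vector $u$, we discard all edges and start a new epoch from $u$.

Let $M$ be the constant given by Lemma B.1; it depends only on the operations and is a multiple of the moduli of their hypographs. Put $\Lambda=n^2MC$ and $B=n\Lambda$. During an epoch, we keep a set $E$ of polynomially many edges such that

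- **(I1)** each edge lies on a closed walk in $E$ of weight at least $-\Lambda$;
- **(I2)** $E$ has no cycle of positive weight; and
- **(I3)** all anchors lie between the initial vector of the epoch and the current vector.

The *clusters* are the connected components of $E$, including isolated variables. A vector is *aligned* on a cluster $K$ if it satisfies all edges in $K$. Adding a multiple of $\mathbf 1_K$ preserves alignment. At an aligned vector, the slack $u_y-u_z-w$ of each edge in $K$ lies in $[0,\Lambda]$ by (I1). Hence, for $u$ and $u'$ aligned on $K$,

$$|(u'_y-u_y)-(u'_z-u_z)|\le B\qquad\text{for all }y,z\in K. \tag{3}$$

Let $\mathrm{cl}_K(x)$ be the least vector above $x$ that agrees with $x$ outside $K$ and satisfies all constraints with heads in $K$.

**Lemma 12.** *For a cluster $K$ and the current vector $x$, we can in polynomial time find a drop, or exceed $W$, or compute $\mathrm{cl}_K(x)$. In the last case, $\mathrm{cl}_K(x)$ is aligned on $K$.*

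With $E$ fixed, we perform *rounds* starting from the current vector $x^0$. Round $j$ produces the vector $x^j$ that agrees with $\mathrm{cl}_K(x^{j-1})$ on each cluster $K$. If $x^j=x^{j-1}$, then $x^j=\nu$.

A round $j\ge2$ is *irregular* for $K$ if some constraint with head in $K$ is active at $\mathrm{cl}_K(x^{j-2})+\ell\,\mathbf 1_K$, for a multiple $\ell$ of $M$ with

$$0\le\ell<\max_{z\in K}(x^j_z-x^{j-1}_z).$$

In all other rounds, the translates of the previous solution for $K$ act as barriers. The cluster can cross them only with help from outside.

**Lemma 13.** *While $E$ is fixed, only polynomially many rounds are irregular for some cluster.*

Suppose that round $j\ge 2$ raises a variable $z$. A *link* for $z$ is a walk of at most $nM$ edges, not necessarily in $E$, with anchors between $x^{j-2}$ and $x^j$. It must lead to $z$ from a variable $z'$ of another cluster that was raised in round $j-1$, and have weight at least $x^j_z-x^{j-1}_{z'}-nMC$.

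**Lemma 14.** *There is a polynomial-time procedure that either returns a link for $z$ or fails. It fails only if round $j$ is irregular for the cluster of $z$.*

> **Algorithm 1** (one epoch, aborted on finding a drop or exceeding $W$)
>
> **Input:** an integer vector $x\le\nu$
>
> 1. Set $E:=\emptyset$.
> 2. Perform rounds from $x^0:=x$. If a round changes nothing, return its result. After each round $j\ge2$, seek a link for every raised variable.
> 3. Once all searches have succeeded in $n$ consecutive rounds, set $x$ to the result of the last round.
> 4. Concatenate links into a closed walk of weight at least $-\Lambda$, and add its edges to $E$.
> 5. If $E$ has a positive cycle, use it to end the epoch. Otherwise, go to line 2.

Each execution of line 4 merges clusters, and quasi-stability bounds the number of epochs. This yields the following theorem, and with it the first part of Theorem 6.

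**Theorem 15.** *For every finite set of quasi-stable operations, least solutions of systems are computable in polynomial time.*

## 5 All Other Built-ins Are Hard

Quasi-stability can fail in two ways. An operation can divide an argument, or it can cap an argument at a threshold that itself keeps moving.

**Lemma 16.** *An operation $f$ is not quasi-stable if and only if one of the following holds for some argument $i$.*

**(A)** *There are integers $0<r<q$ and a nondecreasing $h:\mathbb Z\to\mathbb Z$ with $h(t+q)=h(t)+r$ such that, for every $N$, some integer tuple $(a,p,v)$ satisfies*

$$f(a+te_i;p)=v+h(t)\qquad\text{for }0\le t\le N.$$

**(B)** *There are $d\in\mathbb N^k$ with $d_i>0$ and an integer $\alpha\ge1$ such that, for every $N$, some integer tuple $(a,p,v)$ satisfies*

$$f(a+sd-e_i;p)<f(a+sd+te_i;p)=v+\alpha s\qquad\text{for }0\le s,t\le N.$$

**Corollary 17.** *Quasi-stability is decidable.*

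A *circuit* is an acyclic system over integer constants, addition and $f$, with designated input and output variables. It computes a monotone function of its inputs. Circuits can take maxima, using two constraints with the same head. They can also multiply by nonnegative constants written in binary, using repeated doubling. Both cases of Lemma 16 lead to the same circuit, which we call a *comparator*.

**Lemma 18.** *If $f$ is not quasi-stable, then there is an integer $\alpha\ge1$ such that, in time polynomial in $\log N$, we can construct a circuit computing $\alpha z+[x\ge z]$ for all integers $x,z\in[0,N]$.*

A comparator returns its answer on top of a large number, and monotone circuits cannot subtract that number away. Moreover, each comparison multiplies it by $\alpha$, so naive feedback diverges. We encode truth assignments with rapidly growing weights, which allows the unwanted summand to be reduced one digit at a time.

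**Lemma 19.** *Let $f$ be an operation that is not quasi-stable. Let $\varphi$ be a satisfiable CNF over $\beta_1,\dots,\beta_n$, with lexicographically least model $\beta^*$. From $\varphi$ we can construct in polynomial time a system over integer constants, addition and $f$, with variables $y_j$ and $z_j$ that are finite in $\mu$, such that $\mu_{z_1}=0$ and $\mu_{y_j}=\mu_{z_j}+\beta^*_j$ for all $j$.*

Determining a given bit of $\beta^*$ is $\Delta_2^p$-hard [Krentel, 1988]. This gives the second part of Theorem 6.

**Theorem 20.** *If $\rho$ is not quasi-stable, then $\mathrm{TC}(\{\rho\})$ contains a positive program with coNP-hard fact entailment, and a program with two strata with $\Delta_2^p$-hard fact entailment.*

The dichotomy extends to expressive power.

**Corollary 21.** *Consider ordered datasets with at least two objects and no numeric predicates. If all built-ins in $\Gamma$ are quasi-stable, then $\mathrm{TC}(\Gamma)$ expresses exactly the Boolean queries in P. Otherwise, it expresses exactly those in $\Delta_2^p$.*

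## 6 Conclusion and Future Work

We have classified the extensions of type-consistent limit programs by Presburger built-ins. Unless P = NP, an extension is tractable exactly when each of its built-ins is quasi-stable. In particular, built-ins that are tractable separately remain tractable together, so an engine can check each of them once, independently of programs and data.

A decidable criterion cannot be expected if built-ins may multiply parameters. Indeed, a join conditioned on a Diophantine equation over the parameters is either hard or never applicable, depending on whether the equation is solvable.

Several questions remain. First, we classify languages, and an individual program using a hard built-in may still be tractable. Second, our lower bounds use addition of recursive values, and languages without it need a separate analysis. Finally, the degree of our polynomial bound grows with the arity of the built-ins, and we have not determined the complexity of checking quasi-stability.

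## A Proofs for Section 3

**Proof of Lemma 8.** (i) We evaluate the strata in order. In the current stratum, substitute constants for all object variables and guarded variables. Guarded variables take their values from the data and from the finite values of lower strata. There are polynomially many instances, and their ordinary literals, negative literals and $\lceil\cdot\rceil$ expressions can be evaluated.

Introduce a variable for each $A(\mathbf o)$. An object atom has value 0 if true and $-\infty$ if false. Facts and the results of lower strata become constants, and an instance of a $\rho$-rule becomes a constraint with operation $f_\rho$.

Consider an instance of a type-consistent rule. Its head term has the form $k_0+\sum_i k_im_i$ with $k_i>0$ for $i\ge1$, where we use 0 for an object head. Each comparison says that a term of this form is nonnegative. It is therefore optimal to give each $m_i$ the value of its body literal. We compute the terms by repeated doubling and addition, and enforce comparisons and ground limit atoms by tests. A test applied to the zero function enforces that a body atom has a value other than $-\infty$.

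The least solution of this system describes the least model of the stratum. Since the number of strata is fixed, the total time is polynomial.

(ii) Take the following rules, where the facts over $\mathit{const}$, $\mathit{sum}$, $\mathit{op}$ and $\mathit{par}_j$ list the constraints:

$$\begin{aligned}
\mathit{const}(y,c)&\to V(y,c),\\
\mathit{sum}(y,z,z')\wedge V(z,m)\wedge V(z',m')&\to V(y,m+m'),\\
\mathit{op}(g,y,\mathbf z)\wedge\textstyle\bigwedge_j\mathit{par}_j(g,p_j)\wedge\bigwedge_iV(z_i,m_i)\wedge\rho(m_1,\dots,m_k,p,v)&\to V(y,v).
\end{aligned}$$

An assignment of values to $V$ satisfies these rules exactly when it is a solution. ∎

**Proof of Lemma 9.** Fix the infinite components of $\mu$. Each constraint then imposes, on its parameters and finite variables, one of a fixed finite list of Presburger conditions. For each constraint, choose a piece of this condition that contains the values given by $\mu$.

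With auxiliary variables for congruences, these pieces form an integer linear program of polynomial size. All of its solutions solve $S$, so the finite part of $\mu$ is the unique minimiser of the sum of the original finite variables. An integer program with a finite optimum has an optimal solution of polynomial size [Schrijver, 1986, Section 17.1]. ∎

Theorem 6 follows from Lemma 8, Theorems 15 and 20, Corollary 17, and the bounds recalled in Section 2.

## B Proofs for Section 4

**Proof of Lemma 10.** Let $f^I$ be obtained from $f$ by setting the arguments in $I$ to $+\infty$. This is again an operation. It is $C$-stable if $f$ is: finite suprema of integers are attained, so a chain of drops of $f^I$ becomes a chain for $f$ when the arguments in $I$ are set to one sufficiently large integer.

Take $W$ from Lemma 9. We maintain a vector $x\le\mu$, initially $-\infty$ everywhere. Consider the constraints whose heads are finite in $x$ and which have no argument equal to $-\infty$. Eliminate their infinite arguments using the operations $f^I$, and solve the stated problem for these constraints and the finite part of $x$. Note that $\nu\le\mu$ on these variables.

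If $\nu_y>W$, then $\mu_y=+\infty$, and we set $x_y=+\infty$. Otherwise, we replace the finite part of $x$ by $\nu$. If $x$ now solves $S$, then $x=\mu$. If not, some violated constraint has a head $y$ with $x_y=-\infty$. Then $\mu_y\ge-W$, and we set $x_y=-W$. The process ends after at most $2n+1$ repetitions. ∎

Fix a partition of each hypograph into pieces of a common modulus $M_0$. The next lemma uses sign-compatible decomposition, in the manner of Graver [1975].

**Lemma B.1.** *There are a positive multiple $M$ of $M_0$ and a constant $D$ with the following property. Let $(a,p,v)$ and $(a',p,v')$ lie in the same piece of the hypograph of $f$, with $a\le a'$ and $v\le v'$. Let $I$ be a set of positions with $a'_i-a_i=v'-v$ for all $i\in I$. Then*

$$f(a'-\ell\,\mathbf 1_I;p)\ge v'-\ell$$

*for every multiple $\ell$ of $M$ with $0\le\ell\le v'-v-D$.*

*Proof.* Consider the following linear forms on tuples $(a,p,v)$: the linear parts of the inequalities defining the piece, all coordinates, and all differences $a_i-v$. Let $\delta=(a'-a,0,v'-v)$. Let $\mathcal K$ be the cone of vectors on which each form is nonnegative, zero or nonpositive, according as it is positive, zero or negative on $\delta$.

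Only finitely many such rational polyhedral cones arise. By scaling generators, we obtain constants $G$ and $M$ such that each cone is generated by at most $G$ vectors, all with coordinates divisible by $M_0$ and with last coordinate $0$ or $M$. Put $D=GM$.

Write $\delta=\sum_rc_r\eta_r$ over the generators of $\mathcal K$, with real $c_r\ge0$. Rounding all $c_r$ down loses at most $D$ in the last coordinate. Hence there are integers $0\le n_r\le c_r$ such that $\eta=\sum_rn_r\eta_r$ has last coordinate $\ell$.

Both $\eta$ and $\delta-\eta$ belong to $\mathcal K$. So each form takes, at $(a',p,v')-\eta$, a value between its values at the two given tuples. This point also lies in their coset, and hence in their piece. Its parameters are $p$, its last coordinate is $v'-\ell$, and its arguments are at most $a'-\ell\,\mathbf 1_I$. The claim follows by monotonicity. ∎

We next classify steps. Fix a cluster $K$. Consider a step $(g,u)$ with head $y\in K$, where $u^0\le u\le u^0+\mathbf 1_K$ for some $u^0$ aligned on $K$. Its *tuple* is $(u(\mathbf z),p,u_y+1)$, which lies in the hypograph. Its *type* consists of $g$, the piece containing the tuple, and the differences $u_{z_i}-u_y$ for all $z_i\in K$. By (3), each difference takes at most $B+3$ values. Since arities are fixed, there are polynomially many types.

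**Proof of Lemma 12.** We describe the computation assuming that no drop is found and $W$ is not exceeded. All vectors lie between $x$ and $\mathrm{cl}_K(x)$, so (2) applies by (I3).

First align $x$ on $K$ by repeatedly raising $u_y$ to $u_z+w$ for unsatisfied edges $z\to y$. This is sound by (2). By (I2), it needs at most $n$ passes through the edges, as in the Bellman–Ford algorithm.

A *move* from an aligned vector $u$ takes one step with head in $K$. It then restores alignment by taking steps for unsatisfied edges, again using (2). Since $u+\mathbf 1_K$ is aligned, a move increments each variable at most once, so all of its steps have types. If no move is possible, we have reached $\mathrm{cl}_K(x)$.

Starting from an aligned $u$, perform moves until some variable has gained $B+M$. Call this sequence a *block*. It has at most $n(B+M)$ steps, and by (3) every variable of $K$ gains at least $M$.

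Find the greatest $s\in[0,2W]$ such that shifting the block by $sM\mathbf 1_K$ leaves the tuple of every step in its piece. Such shifts preserve cosets, so by convexity all smaller shifts have the same property, and binary search applies. Each of these shifted blocks is a valid sequence of steps. By induction on the shift,

$$u'=u+(s+1)M\,\mathbf 1_K\le\mathrm{cl}_K(x).$$

We continue from $u'$. If $s=2W$, then $u'$ exceeds $W$.

Otherwise, some step leaves its piece at shift $(s+1)M$, and we charge the block to its type. Let $y$ be its head. Variables outside $K$ are fixed, so the tuples of all steps of this type lie on one line. By convexity, their last coordinates are smaller than $u'_y+B+M$. Every later block raises $y$, so the type is charged at most $B+M$ more times. Thus there are polynomially many blocks. ∎

**Proof of Lemma 13.** Fix $K$. Each irregular round $j$ has a witnessing step at the aligned vector $\mathrm{cl}_K(x^{j-2})+\ell\,\mathbf 1_K$. Let $y$ be its head and $(a,p,v)$ its tuple. Since $\mathrm{cl}_K(x^{j-2})$ agrees with $x^{j-1}$ on $K$, inequality (3) gives

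$$v=x^{j-1}_y+\ell+1\le x^j_y+B.$$

Suppose that a later irregular round $j'$ has a witness of the same type, with shift $\ell'$ and tuple $(a',p,v')$. Suppose also that at least $n(2B+D)$ rounds strictly between $j$ and $j'$ are irregular for $K$.

Each of these rounds raises a variable of $K$, so some variable gains at least $2B+D$ between $x^j$ and $x^{j'-1}$. By (3),

$$x^{j'-1}_y\ge x^j_y+B+D\ge v+D.$$

As $v'=x^{j'-1}_y+\ell'+1$, we obtain $\ell'\le v'-v-D$.

Let $I$ be the set of argument positions occupied by variables of $K$. Equality of types gives $a'_i-a_i=v'-v$ for $i\in I$. For the other positions, $a_i\le a'_i$ because $x^{j-2}\le x^{j'-2}$. Lemma B.1, with shift $\ell'$, now says that the constraint is active at $\mathrm{cl}_K(x^{j'-2})$. This contradicts the definition of $\mathrm{cl}_K$.

Hence each type witnesses at most $n(2B+D)+1$ irregular rounds. There are polynomially many types and at most $n$ clusters. ∎

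**Proof of Lemma 14.** Let $K$ be the cluster of $z$. Define $u^0$ by $u^0_y=\max(x^{j-1}_y,\,x^j_y-B-M)$ for $y\in K$, and let it agree with $x^{j-1}$ elsewhere. Then $x^{j-1}\le u^0\le\mathrm{cl}_K(x^{j-1})$. So taking steps with heads in $K$, in any order, leads from $u^0$ to $\mathrm{cl}_K(x^{j-1})$ within $n(B+M)$ steps. Record such a sequence.

For $y\in K$ and $x^{j-1}_y<v\le x^j_y$, the *level* of $(y,v)$ is the multiple $\ell$ of $M$ with

$$\ell<v-x^{j-1}_y\le\ell+M.$$

Let $\ell_0$ be the level of $(z,x^j_z)$. By (3), $\ell_0\ge x^j_y-x^{j-1}_y-B-M$ for all $y\in K$. Consequently, every pair $(y,v)$ of level at least $\ell_0$ has $v>u^0_y$, and some recorded step raises $y$ to $v$.

We trace backwards from $(z,x^j_z)$. Let $(y,v)$ be the current pair, of level $\ell\ge\ell_0$, and let $(g,u)$ be its recorded step. Take the componentwise minimum

$$u'=\min\bigl(u,\ \mathrm{cl}_K(x^{j-2})+\ell\,\mathbf 1_K\bigr).$$

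The procedure fails if $g(u')\ge v$. This is possible only in an irregular round, since otherwise $g(u')\le x^{j-1}_y+\ell<v$.

So assume $g(u')<v\le g(u)$. Raising the arguments one at a time and using binary search, find $a$ and $i$ such that

$$u'(\mathbf z)\le a-e_i,\qquad a\le u(\mathbf z),\qquad f(a-e_i;p)<v\le f(a;p).$$

This gives an edge $z_i\to y$ of weight $v-a_i-C$, with anchor between $x^{j-2}$ and $x^j$. There are two cases.

- If $z_i\notin K$, then $x^{j-2}_{z_i}<a_i\le x^{j-1}_{z_i}$. We stop with $z'=z_i$.
- If $z_i\in K$, then $u'_{z_i}<a_i\le u_{z_i}$ forces $a_i>x^{j-1}_{z_i}+\ell$. Thus $(z_i,a_i)$ has level at least $\ell$ and belongs to an earlier recorded step. We continue with this pair.

Along the trace, levels never decrease, whereas the values of any one variable strictly decrease. All occurrences of a variable therefore have the same level, so there are at most $M$ of them. The walk has at most $nM$ edges, and their weights telescope to at least $x^j_z-x^{j-1}_{z'}-nMC$. ∎

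**Proof of Theorem 15.** By Lemma 10, it suffices to show that each epoch takes polynomial time and that there are polynomially many epochs.

By Lemmas 12–14, line 2 of Algorithm 1 either ends the epoch or reaches line 3 in polynomial time. Let $t$ be the last round, and choose a variable $z_t$ raised in it. Following links backwards gives variables $z_t,z_{t-1},\dots,z_{t-n}$, where $z_j$ was raised in round $j$. Two of them coincide, say $z_r=z_s=z$ with $r<s$. The links between them form a closed walk of weight at least

$$x^s_z-x^r_z-n^2MC\ge-\Lambda.$$

Adding its at most $n^2M$ edges preserves (I1) and (I3). It also merges at least two clusters, so line 4 is executed fewer than $n$ times.

If (I2) fails, take a simple cycle of positive weight, and lower one weight to make the total zero. Apply Lemma 12 with this cycle as the only set of edges. Either the epoch ends, or we obtain a vector $u$ at which no constraint with head on the cycle is active. Some edge of the original positive cycle is unsatisfied at $u$. For this edge, $g(u)\le u_y<u_{z_i}+w$, so (2) gives a drop. Thus line 5 ends the epoch in polynomial time.

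Finally, suppose that an epoch ends with a drop $(a,u(\mathbf z))$. Its anchor lies above the initial vector of that epoch, and all later epochs start above $u$. So the drops found for one constraint and one argument form a chain. By $C$-stability, there are at most $Ck|S|+1$ epochs, where $k$ is the maximal arity. ∎

## C Proofs for Section 5

**Proof of Lemma 16.** Suppose that (A) holds, and fix $C$. Choose $t_0\ge1$ with $h(t_0-1)<h(t_0)$, and put $t_j=t_0+j(C+1)q$. For large $N$, the pairs $(a+t_je_i,\,a+t_{j+1}e_i)$ form an arbitrarily long chain of $C$-drops. If (B) holds, use the pairs $(a+sd,\,a+sd+(C+1)e_i)$, with $s$ ranging over multiples of $C+1$.

Conversely, suppose that $f$ is not quasi-stable. Then one argument $i$ has chains of $C$ many $C$-drops for all $C$. Assume that (A) fails for $i$. Let $Q$ be the Presburger set of integer tuples $(a,p,v,N)$ with $N\ge0$ and

$$f(a-e_i;p)<v=f(a;p)=f(a+Ne_i;p).$$

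*Claim.* For each $N$ and all sufficiently large $C$, every $C$-drop $(a,b)$ for $i$ and any $p$ admits a tuple $(a',p,v,N)\in Q$ with $a\le a'$ and $a'+Ne_i\le b$.

To see this, let $T=b_i-a_i$, and let $\gamma(t)=f(a+te_i;p)$ for $0\le t\le T$. This function is finite and nondecreasing, and $\gamma(T)-T<\gamma(0)-C$.

Apply (P1) to $f$, with modulus $M_0$. The hyperplanes bounding the pieces cut $[0,T]$ into boundedly many intervals. Within each interval, $\gamma(t+M_0)-\gamma(t)$ depends only on $t \bmod M_0$ and belongs to a fixed finite set of integers.

On intervals longer than a suitable constant, this difference is a single number $r$. Otherwise, for some residue, $\gamma(t+1)-\gamma(t)$ would start from a bounded value and decrease by at least one in every period, and so become negative.

There are only finitely many nondecreasing $h$ with $h(0)=0$ and $h(t+M_0)=h(t)+r$ for some $0<r<M_0$. As (A) fails, the intervals with $0<r<M_0$ also have bounded length.

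Now $\gamma(t)-t$ falls by a bounded amount on each interval of bounded length, by less than $M_0$ on each interval with $r\ge M_0$, and by at most one between adjacent intervals. For large $C$, some interval of length at least $N$ must therefore have $r=0$. Let $t\ge 0$ be least such that $\gamma(t)$ equals the value of $\gamma$ on that interval. Then $a'=a+te_i$ proves the claim; for $t=0$, the strict inequality required by $Q$ comes from the definition of a drop.

Partition $Q$ into pieces, and apply the claim to a chain with more drops than there are pieces. For every $N$, some piece contains tuples $(a,p,v,N)$ and $(a',p,v',N)$ with $a+Ne_i\le a'$. One piece does so for unboundedly many $N$.

By (P2), the corresponding set of tuples $(a,a',p,v,v',N)$ contains a ray. Use these letters for its initial point, and let $(\hat a,\hat a',\hat p,\hat v,\hat v',\hat N)$ be its direction, with $\hat N\ge1$. Put $d=\hat a'-\hat a$ and $\alpha=\hat v'-\hat v$. Then $d\ge\hat Ne_i$.

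Both $\eta=(\hat a,\hat p,\hat v,\hat N)$ and $\eta'=(\hat a',\hat p,\hat v',\hat N)$ are recession directions of the polyhedron of the piece, and both preserve its coset. Hence, for all $0\le s\le T$, the set $Q$ contains

$$(a,p,v,N)+(T-s)\eta+s\eta'=(a+T\hat a+sd,\ p+T\hat p,\ v+T\hat v+\alpha s,\ N+T\hat N).$$

Since $T$ is arbitrary, this gives the condition in (B). Finally, $\alpha\ge1$, because a witness of that condition with $N\ge1$ satisfies $f(a+d;p)>f(a+d-e_i;p)\ge f(a;p)$. ∎

**Proof of Corollary 17.** For fixed $C$, being $C$-stable is a Presburger sentence. So is (A) for fixed $i$ and $h$, and so is (B) for fixed $i$, $d$ and $\alpha$. Enumerate and decide all these sentences. By Lemma 16, one of them is true, and the first true one determines the answer. ∎

**Proof of Lemma 18.** In either case of Lemma 16, the witnesses $(a,p,v,N)$ form a Presburger set with $N$ unbounded. By (P2), a witness for any required range is computable in time polynomial in the logarithm of that range.

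It suffices to construct a circuit whose output equals $\alpha z$ if $x\ge z$ and is smaller, possibly $-\infty$, otherwise. Adding one and taking the maximum with $\alpha z$ then gives the comparator.

*Case (B).* Take a witness for the range $d_iN$. Apply $f$ to the tuple whose $i$-th entry is $a_i+d_ix$ and whose other entries are $a_j+d_jz$. This tuple is $a+zd+d_i(x-z)e_i$. The result equals $v+\alpha z$ if $x\ge z$, and is smaller otherwise. It remains to subtract the constant $v$.

*Case (A).* By periodicity, circuits can compute $h$ on any given bounded interval. After translating its argument and value, we may assume that $h(-1)<h(0)=0$. Then $h(e)\ge0$ if and only if $e\ge0$, and $|h(e)|\le(r/q)|e|+r$.

Start from $x+(q-1)z=qz+e$, where $e=x-z$. From $qz+e$ and $z$, we can compute

$$h(qz+e)+(q-r)z=qz+h(e).$$

After $O(\log N)$ repetitions, we have $qz+e$ with $|e|\le rq$, where $e\ge0$ if and only if $x\ge z$.

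Choose a constant $j$ with $(q/r)^j>rq$, and let $H$ be the $j$-fold iterate of $h$. Then $H(t+q^j)=H(t)+r^j$. In each period, $H$ increases at least once and at most $r^j$ times. So some $t_0$ satisfies $H(t_0-1)<H(t_0)=H(t_0+rq)$. Adding $(q^j-q)z+t_0$ to $qz+e$ and applying $H$, we compute

$$H(q^jz+e+t_0)-H(t_0)=r^jz+H(t_0+e)-H(t_0).$$

This is the required output for $\alpha=r^j$. All arguments of $h$ have magnitude $O(N)$. ∎

**Proof of Lemma 19.** We may assume that $\varphi$ has at least one clause. Take $\alpha$ from Lemma 18, and define linear forms in $\beta=(\beta_1,\dots,\beta_n)$ by

$$S_0=0,\qquad Z_j=\alpha^{j-1}S_{j-1},\qquad Y_j=Z_j+\beta_j,\qquad S_j=S_{j-1}+Y_j.$$

Let $\mathcal C_j$ be the set of nonnegative integer combinations of $Y_1,\dots,Y_j$, with $\mathcal C_0=\{0\}$. We repeatedly use the fact that $Y_j-\beta_j\in\mathcal C_{j-1}$.

A circuit with inputs $y_1,\dots,y_n$ *realises* a function $F$ on $\{0,1\}^n$ if it outputs $F(\beta)$ on input $Y(\beta)$, for all $\beta$. Every form in $\mathcal C_n$ can be realised. A Boolean function $\sigma$ is *carried by* $L\in\mathcal C_n$ once we have constructed a circuit realising $L+\sigma$.

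We may always add an element of $\mathcal C_n$ to a carrier. Furthermore, if $F\ge0$ is realised, $L'\in\mathcal C_n$ and $c\in\mathbb N$, then a comparator, followed by subtraction of $\alpha c$, realises

$$\alpha L'+[F\ge L'+c]. \tag{4}$$

We fix the range of the comparators below.

*Claim 1. The function $\neg\varphi$ is carried by an element of $\mathcal C_n$.*

Falsity of a clause is a linear inequality in $\beta$ with integer coefficients. Substituting $\beta_j=Y_j-Z_j$, we can write it as $L+c\ge L'+c'$ with $L,L'\in\mathcal C_n$ and $c,c'\in\mathbb N$. Apply (4) to each clause, raise all carriers to their sum, and take the maximum.

*Claim 2. If $\sigma$ is carried by $L\in\mathcal C_j$ with $j\ge1$, then $\sigma\wedge\beta_j$ and $\sigma\vee\beta_j$ are carried by an element of $\mathcal C_{j-1}$.*

Adding $Y_j$ if necessary, assume that its coefficient $t$ in $L$ is positive. Then $L'=L-t\beta_j$ belongs to $\mathcal C_{j-1}$, and $L+\sigma=L'+t\beta_j+\sigma$. Apply (4) to $F=L+\sigma$, with $c=t+1$ and $c=1$ respectively.

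*Claim 3. If $\sigma$ is carried by an element of $\mathcal C_j$, then it is carried by $\alpha^jS_j$.*

For $i=j,j-1,\dots,0$, we construct a carrier $L=\alpha^{j-i}S_j+R$ with $R\in\mathcal C_i$. For $i=j$, just add $S_j$.

To pass from $i$ to $i-1$, assume as before that the coefficient $t$ of $Y_i$ in $R$ is positive. Then

$$L'=L-t\beta_i=\alpha^{j-i}S_j+R'\qquad\text{with }R'\in\mathcal C_{i-1}.$$

Since $S_j$ contains $Y_i$, we also have $L'-\beta_i\in\mathcal C_j$. Comparing $L+\sigma$ with $L'+t+1$ and with $(L'-\beta_i)+1$, we realise by (4)

$$\alpha L'+(\sigma\wedge\beta_i)\qquad\text{and}\qquad\alpha L'-\alpha\beta_i+(\sigma\vee\beta_i).$$

If $\beta_i=0$, these equal $\alpha L'$ and $\alpha L'+\sigma$. If $\beta_i=1$, they equal $\alpha L'+\sigma$ and $\alpha L'-\alpha+1\le\alpha L'$. Their maximum is thus always $\alpha L'+\sigma$, and $\alpha L'$ is the next carrier. This proves the claim.

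Now put

$$\kappa_j=\neg\varphi\wedge\beta_{j+1}\wedge\dots\wedge\beta_n,\qquad\sigma_j=\kappa_j\vee\beta_j.$$

By Claims 1 and 2, $\kappa_j$ is carried by an element of $\mathcal C_j$, and $\sigma_j$ by an element of $\mathcal C_{j-1}$. By Claim 3, we obtain a circuit $F_j$ realising $Z_j+\sigma_j$.

The construction uses $O(|\varphi|+n^2)$ comparators. Each carrier is obtained from that of Claim 1 by $O(n)$ transformations. Each transformation adds $O(n)$ bits to its coefficients over the $Y_i$, and $Y_i(\beta)\le2^{O(n^2)}$. The carriers do not depend on the range of the comparators. We can therefore choose a range of polynomial bit length that covers all comparisons on all inputs $Y(\beta)$. So the construction takes polynomial time.

The system consists of these circuits together with

$$z_j\ge\alpha^{j-1}(y_1+\dots+y_{j-1}),\qquad y_j\ge z_j,\qquad y_j\ge F_j(y_1,\dots,y_n)\qquad(1\le j\le n).$$

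At $\beta^*$, all $\kappa_j$ vanish, so $F_j(Y(\beta^*))=Y_j(\beta^*)$. Hence setting $y_j=Y_j(\beta^*)$ and $z_j=Z_j(\beta^*)$, and evaluating the circuits, gives a solution. This bounds $\mu$ from above.

For the converse, we show by lexicographic induction that $\mu_{y_i}\ge Y_i(\beta)$ for all $i$ and all assignments $\beta$ up to $\beta^*$. For the zero assignment, this follows from the first two families of constraints.

Suppose that it holds for some $\beta$ preceding $\beta^*$. Let $j$ be the last position with $\beta_j=0$, and let $\beta'$ be the successor of $\beta$.

- For $i<j$, we have $Y_i(\beta')=Y_i(\beta)$.
- Since $\beta$ falsifies $\varphi$, we have $\kappa_j(\beta)=1$. Monotonicity of $F_j$ gives $\mu_{y_j}\ge F_j(Y(\beta))=Z_j(\beta)+1=Y_j(\beta')$.
- For $i>j$, the first two families of constraints successively give $\mu_{y_i}\ge Z_i(\beta')=Y_i(\beta')$.

Thus $\mu_{y_j}=Y_j(\beta^*)$ and $\mu_{z_j}=Z_j(\beta^*)$, as required. ∎

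**Proof of Theorem 20.** Use the program of Lemma 8(ii) on the system of Lemma 19.

Given a CNF over $\beta_2,\dots,\beta_n$, add the literal $\beta_1$ to every clause. The result is satisfiable, and $\beta^*_1=1$ if and only if the original CNF is unsatisfiable. This holds if and only if $V(y_1,1)$ is entailed, which proves coNP-hardness.

Deciding whether $\beta^*_j=1$, given a satisfiable formula and $j$, is $\Delta_2^p$-hard [Krentel, 1988; Kaminski et al., 2018]. We may assume that the formula is a CNF, by introducing auxiliary variables and placing them last in the order. Add the fact $\mathit{query}(y_j,z_j)$ to the dataset, and put the type-consistent rule

$$\mathit{query}(y,z)\wedge V(y,m)\wedge\lceil V(z,m')\rceil\wedge(m'<m)\to\mathit{yes}$$

in a second stratum. Then $\mathit{yes}$ is entailed if and only if $\beta^*_j=1$. ∎

**Proof of Corollary 21.** The upper bounds follow from Theorem 6. All queries in P are already expressible in plain stratified Datalog.

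Suppose that $\rho\in\Gamma$ is not quasi-stable, and consider a query in $\Delta_2^p$. The proof of Theorem 20 gives a polynomial-time map from datasets to systems with two distinguished variables. Describe each constant and parameter of the system by an addition circuit over $0$, $1$ and $-1$. Name all variables, constraints and gates by tuples of objects of a fixed length.

This description contains no numbers and is computable in polynomial time, so plain stratified Datalog defines it on ordered datasets. One further stratum of type-consistent rules evaluates the addition circuits. Finally, apply the program of Theorem 20, with tuples in place of objects, reading constants and parameters through $\lceil\cdot\rceil$ expressions. ∎
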